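# Cut First, Decide Later: Shortlists That Serve Every Diversity Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

How many applicants must a firm keep if it has to cut its pool before deciding how to weigh quality against diversity? We pose this question in the tiered interviewing model of Schumann et al. and answer it. We seek a shortlist that contains a $(1-\epsilon)$-optimal cohort of $K$ applicants for every objective that sums a monotone subadditive score over groups. When the groups come from one attribute, the worst-case length is $\Theta\big(\frac K\epsilon\log(1+\epsilon K)\big)$, whatever the numbers of applicants and groups. For concave functions of group utility, its leading constant is exactly $1/4$. With $d\ge2$ attributes and small $\epsilon$, the length jumps to $\Theta_d(K^d\min\{K,1/\epsilon\})$. One rule attains all of these bounds, and it needs only a ranking of the applicants. We also implement the rule from noisy interviews with order-optimal sample complexity.

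> *"That depends a good deal on where you want to get to," said the Cat.* – Lewis Carroll, *Alice's Adventures in Wonderland* (1865)

## 1 Introduction

A hiring committee often rejects most applicants before it agrees on what a good cohort looks like. Schumann et al. [2019a] model those rejections as cuts between stages of interviews, with an oracle for a fixed objective choosing who survives. Their experiments use three different objectives, and they remark that choosing one is hard.

A wrong choice cannot be repaired by making the shortlist longer. Suppose one very large group has applicants of utility $1$, and $K$ other groups each have one applicant of utility $1/2$. A cut by total utility keeps only members of the large group. Under the square-root diversity objective of that paper, the best surviving cohort is worth $\sqrt K$, although at least $K/\sqrt2$ was available.

We ask whether a firm can make the cut *without* an objective, and how long the shortlist must then be. For one attribute, it is easy to keep $K^2$ applicants safely. We show that order $K\log K$ is necessary and sufficient at fixed accuracy, and we find the sharp constant for concave objectives (§3). For $d\ge 2$ attributes, the answer is of order $K^d$ (§4). Finally, we determine how much interviewing it takes to find such a shortlist (§5). All proofs are in Appendix B.

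## 2 A Formal Model of Universal Shortlisting

This section defines the problem alongside the work closest to it. There is a set $A$ of $n$ applicants, or arms, with utilities $u(a)\in[0,1]$. A *cohort* is a set of at most $K$ applicants. Each of $d$ *attributes*, such as region or research area, gives a partition $\mathcal P_t$ of $A$ into *groups*. A *cell* $c=(c_1,\dots,c_d)$ names one group per attribute, and its members are the applicants in all $d$ of these groups. When $d=1$, cells are groups.

**Objectives.** A *score* is a nonnegative function $h$ on finite multisets of reals, with $h(\emptyset)=0$, that has two properties.

- It is *monotone*: adding an element or increasing one never lowers $h$.
- It is *subadditive*: $h(S\uplus S')\le h(S)+h(S')$.

For a set $B$ of applicants, $h(B)$ denotes the score of their utilities. A *diversity objective* has one score per attribute:
$$w(\mathbf u,M)=\sum_{t=1}^d\ \sum_{P\in\mathcal P_t}h_t(M\cap P).$$
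This covers all monotone submodular scores. It also covers counting only a group's best three hires, or putting utilities on a different increasing scale.

We call $w$ *concave* if $d=1$ and $h(S)=f\big(\sum_{x\in S}\max\{x,0\}\big)$, where $f$ is concave and nondecreasing with $f(0)=0$. The objectives of Schumann et al. [2019a,b] are concave. Their $w_{\rm top}$ has $f(x)=x$, and their $w_{\rm div}$, which comes from Lin and Bilmes [2011], has $f(x)=\sqrt x$.

Groups of the same attribute share a score. Some such symmetry is needed: an objective that could single out a named group would force the firm to keep $K$ members of every group.

**Universal shortlists.** Let $\mathrm{OPT}_w(\mathbf u,L)$ be the best value of a cohort inside $L$. A shortlist $L\subseteq A$ is *$\epsilon$-universal* if
$$\mathrm{OPT}_w(\mathbf u,L)\ge(1-\epsilon)\,\mathrm{OPT}_w(\mathbf u,A)\qquad\text{for every diversity objective }w.$$
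Let $\Lambda_d(K,\epsilon)$ be the least $\ell$ such that every pool with $d$ attributes has an $\epsilon$-universal shortlist of length at most $\ell$. Define $\Lambda_{\rm con}(K,\epsilon)$ in the same way using only concave objectives, so that $\Lambda_{\rm con}\le\Lambda_1$.

**Serving many objectives.** Two-stage submodular maximization shrinks a ground set so as to do well on average over given or sampled objectives [Balkanski et al., 2016; Mitrovic et al., 2018]. Xue et al. [2026] identify a few arms that together serve a given list of objectives. Elkind et al. [2026] discuss shortlisting in social choice, and Echenique et al. [2026] study diversity comparisons that do not depend on the index used.

Closest in aim are simultaneous approximation [Goel and Meyerson, 2006] and portfolios [Gupta et al., 2023], which serve a whole class of objectives. A portfolio lists complete solutions. For symmetric monotone norms in dimension $D$, the general bound of Gupta et al. is $\mathrm{poly}(D^{1/\epsilon})$ solutions. A shortlist lists individuals, who can be recombined once the objective is known. We know of no earlier bounds on $\Lambda_d$ or $\Lambda_{\rm con}$.

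**Kernels.** We borrow two ideas from kernelization. One is the counting form of the sunflower rule [Fafianie and Kratsch, 2014]. Applied directly, it gives shortlists of length $O_d(K^{d+1})$ (Lemma 3), which is the baseline we improve. The other is to replace a discarded element by a random retained one, as in Manurangsi's [2018] approximate kernel for Max $k$-Vertex Cover. Our saving comes from replacing whole blocks of applicants, which lets the number retained fall with depth in the group.

## 3 Shortlisting with SHARP

Algorithm 1 gives Shortlisting by Harmonic Allotment of Ranked Places (SHARP). Its inputs are a ranking by utility, with ties broken arbitrarily, and positive integer capacities $N_1,\dots,N_K$. It maintains the set $E_k$ of cells whose top $k$ members have been shortlisted. For $I\subseteq[d]$, let $E_k(c,I)$ consist of the cells in $E_k$ that agree with $c$ on every attribute in $I$.

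> **Algorithm 1: SHARP**
>
> 1. Set $L\gets\emptyset$, and $E_k\gets\emptyset$ for all $k\in[K]$.
> 2. For each applicant $a$, from best to worst, let $c$ be the cell of $a$ and let $k$ be the position of $a$ within $c$. Add $a$ to $L$ and $c$ to $E_k$ if all of the following hold:
>    - $k\le K$;
>    - $k=1$ or $c\in E_{k-1}$;
>    - $|E_k(c,I)|<N_k^{\,d-|I|}$ for every $I\subsetneq[d]$.
> 3. Return $L$.

In this section $d=1$. The rule then says to go down the ranking and allow at most $N_k$ groups to place a $k$-th member. Throughout, division by $\epsilon=0$ gives $\infty$.

**Theorem 1.** *Let $d=1$, $0\le\epsilon<1$, and $N_k=\min\{K-k+1,\lceil K/(\epsilon k)\rceil\}$. Then SHARP returns an $\epsilon$-universal shortlist. Its length is at most $K(K+1)/2$, and when $\epsilon K\ge1$ it is at most*
$$K+\frac K\epsilon\big(1+\ln(\epsilon K)\big).$$

If a group is refused a $k$-th place, then $N_k$ other groups each have $k$ better applicants on the list. A cohort can move a block of $k$ seats to whichever of those groups contributes least. This costs at most a $1/N_k$ fraction of its value, so the loss per seat is $1/(kN_k)$. Harmonic capacities make that loss the same at every depth.

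For concave objectives and small $\epsilon$, the capacities can be about four times smaller, and no seat has to move.

**Theorem 2.** *Let $d=1$ and $1/K\le\epsilon<1$. Set $N_k=K-k+1$ for $k\le2$, and*
$$N_k=\min\left\{K-k+1,\ \left\lceil\frac{K}{4\epsilon(k-2)}+\frac Kk\right\rceil\right\}\quad\text{for }k\ge3.$$
*Then every concave objective has an optimal cohort $M$ with $w(M\cap L)\ge(1-\epsilon)w(M)$, and*
$$|L|\le\Big(\frac1{4\epsilon}+1\Big)K\ln(\epsilon K)+O(K/\epsilon).$$

These lengths are best possible in the following senses, even for a firm that knows the numerical utilities.

**Theorem 3.**

1. *$\Lambda_{\rm con}(K,0)=\Lambda_1(K,0)=K(K+1)/2$.*
2. *Uniformly over $K\ge 1$ and $0<\epsilon\le1/4$, both $\Lambda_{\rm con}(K,\epsilon)$ and $\Lambda_1(K,\epsilon)$ are $\Theta\big(\frac K\epsilon\ln(1+\epsilon K)\big)$.*
3. *As $\epsilon\to0$ and $\epsilon K\to\infty$,*
$$\Lambda_{\rm con}(K,\epsilon)=(1+o(1))\,\frac{K\ln(\epsilon K)}{4\epsilon}.$$

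Thus a committee that is undecided only about $f$ already needs the logarithmic factor. In the limit of part 3, being undecided about the entire score costs at most a further factor of four.

## 4 Shortlisting Across Several Attributes

Schumann et al. [2019a] consider gender and region one at a time. A committee may want both in the same objective, and overlapping groups change the answer.

**Theorem 4.** *Let $d\ge2$, $0\le\epsilon<1$, and $N_k=\min\{dK+1,\lceil4K/(\epsilon k)\rceil\}$. Then SHARP returns an $\epsilon$-universal shortlist of length $O_d(K^d\min\{K,1/\epsilon\})$. For $\epsilon\le1/(72d^2)$ this is optimal:*
$$\Lambda_d(K,\epsilon)=\Theta_d\big(K^d\min\{K,1/\epsilon\}\big).$$
*In that range of $\epsilon$, length $\Omega_d(K^d)$ is necessary even if only submodular scores must be served.*

For $\epsilon\le1/(72d^2)$, Theorems 3 and 4 combine into one formula for all $d\ge1$:
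$$\Lambda_d(K,\epsilon)=\Theta_d\left(\sum_{k=1}^K\Big(\frac K{1+\epsilon k}\Big)^d\right).$$

The jump requires at least two attributes with many groups. If attributes $2,\dots,d$ take only $q$ joint values, the test with $I=\{2,\dots,d\}$ keeps $|E_k|\le qN_k$. SHARP then returns only $O_d\big(q\frac K\epsilon\ln(1+\epsilon K)\big)$ applicants.

## 5 Probably Approximately Correct Shortlisting

Now suppose utilities are unknown. As in Schumann et al. [2019a], an interview with cost $j$ and information gain $s$ returns an independent $(\sigma/\sqrt s)$-sub-Gaussian observation with mean $u(a)$. Scores may be discontinuous, so we allow a tolerance $\eta>0$ in utility. Call $L$ *$(\epsilon,\eta)$-universal* if, for every diversity objective,
$$\mathrm{OPT}_w(\mathbf u,L)\ge(1-\epsilon)\,\mathrm{OPT}_w(\mathbf u-\eta,A).$$
Here $\mathbf u-\eta$ lowers every utility by $\eta$.

Algorithm 2, Halving Each Allotted Tier Successively (HEATS), divides each stage into small heats and runs SHARP in each. It combines the precision schedule of median elimination [Even-Dar et al., 2006] with the idea of a composable core-set [Indyk et al., 2014]. Let $Q=K(dK+1)^d$.

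> **Algorithm 2: HEATS**
>
> Set $A_0\gets A$. For stage $i=1,2,\dots$:
>
> 1. Set $\eta_i\gets\frac\eta4(3/4)^{i-1}$ and $\delta_i\gets\delta2^{-i}$.
> 2. If $|A_{i-1}|\ge2Q$, split $A_{i-1}$ into heats with sizes in $[2Q,4Q)$.
> 3. Interview each member of $A_{i-1}$ afresh $\big\lceil\frac{8\sigma^2}{s\eta_i^2}\ln\frac{8Q^2}{\delta_i}\big\rceil$ times. Rank them by the resulting means $\hat u_i$.
> 4. If $|A_{i-1}|<2Q$, run SHARP with the capacities of Theorem 1 (if $d=1$) or Theorem 4 (if $d\ge2$), and return its output.
> 5. Otherwise run SHARP in each heat with all $N_k=dK+1$. Let $A_i$ be the union of the outputs.

**Theorem 5.** *For any $\delta\in(0,1)$, HEATS returns a shortlist within the length bound of Theorem 1 or 4. The shortlist is $(\epsilon,\eta)$-universal with probability at least $1-\delta$, and the total cost is*
$$O_d\left(nj\Big(1+\frac{\sigma^2}{s\eta^2}\ln\frac{2K}\delta\Big)\right).$$
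*Conversely, let $\epsilon<1/2$, $\eta\le1/2$ and $\delta\le1/32$. Suppose an algorithm keeps at most $n/4$ applicants and meets this guarantee on every pool with Gaussian noise. Then on some pool its expected total information gain is at least*
$$\frac{n\sigma^2}{64\eta^2}\ln\frac K{16\delta}.$$

This is the same order as PAC selection of the top $K$ arms with per-arm tolerance $\eta$ [Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012]. For fixed $d$, that many interviews are enough to protect all diversity objectives at once.

## 6 Conclusions & Discussion of Future Research

A firm can cut its pool before choosing a diversity objective. We determined the necessary shortlist length up to constants for each fixed number of attributes, and with its leading constant for concave objectives.

Two questions remain open. For general scores and $d=1$, we place the leading constant only between $1/4$ and $1$. For $d\ge2$, our lower bound uses scores that are not concave functions of total utility, and that narrower class may admit much shorter lists.

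**Discussion.** The bounds are worst-case, and a particular pool may need far fewer places. The hard pool for concave objectives has utilities on widely separated scales. For general scores this spread is immaterial, since the class is closed under increasing changes of scale. The guarantees also take utilities as given, so they do not correct a systematically biased ranking.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $A$, $n$, $u$ | Pool, its size, and utilities |
| $M$, $K$, $L$ | Cohort, its maximum size, and shortlist |
| $d$, $c$, $c_t$ | Number of attributes, a cell, and its group in attribute $t$ |
| $h_t$, $w$ | Score and objective |
| $N_k$, $E_k$ | Capacity at position $k$, and cells with at least $k$ shortlisted members |
| $\epsilon$, $\eta$, $\delta$ | Relative loss, utility tolerance, and failure probability |
| $j$, $s$, $\sigma$ | Interview cost, information gain, and noise scale |

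## B Proofs

### B.1 Three lemmas

A *prefix* of a cell consists of its top few members. Replacing $M\cap c$ by the prefix of the same size never lowers an objective. Hence some optimal cohort meets every cell in a prefix. The lemmas below, and the upper bounds in Theorems 1 and 4, hold for arbitrary real utilities.

**Lemma 1.** *The output $L$ of SHARP meets each cell in a prefix, and $|L|\le\sum_kN_k^d$. Suppose the best omitted member of a cell $c$ has position $k\le K$. Then there are $I\subsetneq[d]$ and a set $W$ of $N_k^{d-|I|}$ cells other than $c$, called witnesses, such that:*

1. *every witness agrees with $c$ on $I$;*
2. *every witness has its top $k$ members in $L$, and they outrank all omitted members of $c$;*
3. *for $t\notin I$, each group of attribute $t$ contains at most $|W|/N_k$ witnesses.*

*Proof.* The prefix property follows from the second test. The third test maintains the invariant $|E_k(c',I')|\le N_k^{d-|I'|}$ for all $c'$ and all $I'\subseteq[d]$, the case $I'=[d]$ being trivial. Taking $I'=\emptyset$ bounds $|L|=\sum_k|E_k|$.

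The best omitted member of $c$ passed the first two tests, so it failed the third for some $I$. Let $W$ be $E_k(c,I)$ at that moment. Properties 1 and 2 are immediate. Property 3 is the invariant for $I\cup\{t\}$. ∎

**Lemma 2.** *Let $B\subseteq M$ lie in a cell $c$, and let $B'$ lie in a cell $c'$ and be disjoint from $M$. Suppose $|B'|=|B|$ and every utility in $B'$ is at least every utility in $B$. Then*
$$w\big((M\setminus B)\cup B'\big)\ge w(M)-\sum_{t:\,c'_t\ne c_t}h_t(M\cap c'_t).$$

*Proof.* If $c'_t=c_t$, the score of that group does not fall, by monotonicity. Otherwise the score of $c_t$ falls by at most $h_t(B)$, by subadditivity. The score of $c'_t$ changes from $h_t(M\cap c'_t)$ to at least $h_t(B')\ge h_t(B)$. No other group changes. ∎

**Lemma 3.** *Run SHARP on $C\subseteq A$ with all $N_k=dK+1$, and call the output $L(C)$. Then $|L(C)|\le K(dK+1)^d$. For every objective and every cohort $M\subseteq A$, some cohort $M'\subseteq(M\setminus C)\cup L(C)$ has $w(M')\ge w(M)$.*

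*Proof.* The length bound is from Lemma 1. Take $a\in(M\cap C)\setminus L(C)$. If its cell has $K$ shortlisted members, one of them is outside $M$ and can replace $a$ without loss.

Otherwise the cell has witnesses. The cohort meets at most $dK<N_k$ groups. By property 3, some witness $c'$ therefore has $M\cap c'_t=\emptyset$ for all $t\notin I$. Since $I\ne[d]$, the cell $c'$ is disjoint from $M$. By Lemma 2, its top member replaces $a$ without loss. Repeat until no such $a$ remains. ∎

### B.2 Proof of Theorem 1

Start with an optimal cohort $M$ made of prefixes. Consider a group $c$ in which $M$ has omitted members. Put $m_c=|M\cap c|$ and $k_c=|L\cap c|+1\le m_c$. Split $(M\cap c)\setminus L$ into
$$\lceil(m_c-k_c+1)/k_c\rceil=\lfloor m_c/k_c\rfloor$$
nonempty blocks of size at most $k_c$.

Process all these blocks in turn, updating $M$ and skipping blocks that have already been deleted. For a block $B$ from $c$, write $k=k_c$ and choose the witness $c'$ that minimizes $h(M\cap c')$. Delete all of $M\cap c'$, and then replace $B$ by the top $|B|$ members of $c'$. The deletion costs at most $w(M)/N_k$. The replacement then costs nothing, by Lemma 2.

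If $N_k=K-k+1$, the deletion is free as well. Indeed, $B$ was still present, so $c$ has never been emptied and $M$ has at least $k$ members there. Thus $M$ meets at most $K-k$ witnesses, and some witness is unused.

In either case the step retains at least a $1-\epsilon k/K$ fraction of the value. The final cohort lies in $L$, and it retains a fraction at least
$$1-\sum_c\left\lfloor\frac{m_c}{k_c}\right\rfloor\frac{\epsilon k_c}K\ge1-\epsilon.$$

For the length, $\sum_k(K-k+1)=K(K+1)/2$. When $\epsilon K\ge1$, we also have
$$\sum_kN_k\le K+K\int_0^K\min\Big\{1,\frac1{\epsilon x}\Big\}dx=K+\frac K\epsilon\big(1+\ln(\epsilon K)\big).\qquad∎$$

### B.3 Proof of Theorem 2

Among optimal cohorts, choose $M$ with $|M\cap L|$ as large as possible. Since $L$ consists of prefixes, we may assume that $M$ does too. Fix a group $c$ with $m=|M\cap c|\ge k=|L\cap c|+1$. Let $a$ be its $m$-th member, and let $x$ be the total utility of its first $m-1$ members.

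We claim that if a witness $c'$ has $|M\cap c'|<k$, then $M\cap c'$ has total utility $y>x$. Suppose instead that $y\le x$. The $k$-th member $a'$ of $c'$ lies in $L\setminus M$ and has $u(a')\ge u(a)$. Monotonicity and concavity give
$$f(y+u(a'))-f(y)\ge f(x+u(a))-f(x).$$
Swapping $a$ for $a'$ would preserve optimality and increase $|M\cap L|$, a contradiction.

In particular, $M$ meets every witness, so $N_k\le K-k$. Hence $k\ge3$, and $N_k$ is the second term in its definition. At most $K/k$ witnesses contain $k$ or more members of $M$. By the claim, each of the others contributes at least $f(x)$, so
$$w(M)\ge\frac K{4\epsilon(k-2)}\,f(x).\tag{1}$$

Let $\gamma_1,\dots,\gamma_m$ be the successive gains from adding the members of $c$ in ranked order. They are nonincreasing, and $\gamma_1+\dots+\gamma_{m-1}=f(x)$. Restricting $M$ to $L$ loses, in this group,
$$\sum_{i=k}^m\gamma_i\le\sum_{i=k-1}^{m-1}\gamma_i\le\Big(1-\frac{k-2}{m-1}\Big)f(x)\le\frac{m-1}{4(k-2)}f(x)\le\frac{\epsilon m}Kw(M).$$
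The third step uses $1-z\le1/(4z)$ for $z>0$, and the last uses (1). Summing over groups proves the guarantee.

For the length, positions $k\le\lceil1/\epsilon\rceil+2$ contribute $O(K/\epsilon)$. Every later position has $N_k\le1+\big(\frac1{4\epsilon}+1\big)\frac K{k-2}$. Over those positions, $\sum1/(k-2)\le\ln(\epsilon K)$. ∎

### B.4 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. The case $K=1$ is trivial, so let $K\ge2$ and $0\le\epsilon\le1/4$. We build a pool with many separated scales, each needed by a different objective.

Put $\rho=1/(1-2\epsilon)$, $q_0=0$, and $q_i=\lfloor\rho q_{i-1}\rfloor+1$. For each $i\ge1$ with $q_i\le K$, create a class of $n_i=q_i-q_{i-1}$ groups. Each of these groups has
$$m_i=\lfloor(K-q_{i-1})/n_i\rfloor\ge1$$
members, all of utility $K^{-3i}$.

Consider $f_i(x)=\min\{K^{3i}x/m_i,\,1\}$. A cohort can take one member of every earlier group and all of class $i$. Its value is $q_i$.

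Suppose $L$ contains $\ell_i$ members of class $i$. Each member of a later class adds at most $K^{-3}/m_i$. Every cohort in $L$ is therefore worth at most $q_{i-1}+(\ell_i+K^{-2})/m_i$. To serve $f_i$, the shortlist needs
$$\ell_i\ge m_i(n_i-\epsilon q_i)-K^{-2}.\tag{2}$$

If $\epsilon=0$, then $q_i=i$, $n_i=1$ and $m_i=K-i+1$. By integrality, (2) gives $\ell_i\ge K-i+1$. Summing proves part 1.

Now let $\epsilon>0$. From $q_i>\rho q_{i-1}$ we get $n_i>2\epsilon q_i$. Also $m_in_i\ge K-q_i$. Since $2\ell_i$ is an integer and $2K^{-2}<1$, inequality (2) yields
$$\ell_i\ge(K-q_i)/2.$$
By induction, $q_i\le(\rho^i-1)/(\rho-1)\le(\rho^i-1)/(2\epsilon)$. So for $\theta\in(0,1)$, at least
$$\left\lfloor\frac{\ln(1+2\theta\epsilon K)}{\ln\rho}\right\rfloor$$
classes have $q_i\le\theta K$. Each of them needs at least $(1-\theta)K/2$ places.

For part 2, take $\theta=1/2$. At least one class qualifies, because $q_1=1$. Using $\max\{1,\lfloor z\rfloor\}\ge z/2$ and $\ln\rho\le4\epsilon$, we obtain
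$$|L|\ge\frac{K\ln(1+\epsilon K)}{32\epsilon}.$$

For part 3, fix $\theta$ and note that $\ln\rho=(2+o(1))\epsilon$. This gives $|L|\ge(1-\theta-o(1))K\ln(\epsilon K)/(4\epsilon)$. Now let $\theta\to0$. ∎

### B.5 Proof of Theorem 4

**Upper bound.** Start with an optimal cohort made of prefixes. Define $m_c$ and $k_c$ for cells as in B.2. This time, split $(M\cap c)\setminus L$ into blocks of size at most $\lceil k_c/2\rceil$. At most $2m_c/k_c$ blocks are needed.

Process the blocks in turn. Let $B$ come from $c$, and write $k=k_c$.

- Suppose $N_k=dK+1$. As in Lemma 3, some witness has all of its groups outside $I$ disjoint from the current $M$. Its top $|B|$ members replace $B$ without loss.
- Otherwise $N_k\ge4K/(\epsilon k)$. At most $2K/k\le|W|/2$ witnesses contain more than $k/2$ members of $M$. Choose uniformly among the other witnesses. At least $\lceil k/2\rceil$ of the chosen cell's top $k$ members are outside $M$, and we replace $B$ by $|B|$ of them.

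In the second case, for $t\notin I$, the chosen cell lies in any given group of attribute $t$ with probability at most $2/N_k$. By Lemma 2, the expected loss is at most $2w(M)/N_k\le\frac{\epsilon k}{2K}w(M)$. Fix a choice that loses no more than this.

The final cohort lies in $L$. The fractional losses sum to at most $\sum_c\frac{2m_c}{k_c}\cdot\frac{\epsilon k_c}{2K}\le\epsilon$. For the length, use Lemma 1 together with $N_k=O_d(K/(1+\epsilon k))$ and $\sum_{k\le K}(1+\epsilon k)^{-2}\le\min\{K,1/\epsilon\}$.

**Lower bound.** We pack many disjoint sets of applicants into one pool so that each set is needed by some objective. This plan resembles the use of induced matchings by Goel et al. [2012]. Here the order of the utilities allows a complete grid to be used.

*The pool.* Assume $K\ge4d+1$, since smaller $K$ is absorbed in the constant. Put
$$r=\lfloor K/(4d+1)\rfloor\ge K/(9d).$$
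Fix $b\in[r]$ and let $\mu=\lfloor r/b\rfloor\ge r/(2b)$. Each attribute has $2r$ *main* groups, indexed by $[2r]$. Also give all main groups distinct labels $v\in[2dr]$, and let $Z=2dr+1$. There are three kinds of applicants.

- Each cell $\mathbf x\in[2r]^d$ has $b$ *ordinary* applicants of utility $-\sum_tx_t$.
- Main group $v$ has two *markers*, of utilities $Z+v$ and $Z-v$. Each marker is alone in its groups of the other $d-1$ attributes.
- There are $K-4dr-\mu b\ge0$ *loners* of utility $0$, each alone in all of its groups.

An increasing affine map, applied also to the thresholds below, puts the utilities in $[0,1]$.

*The objectives.* A *segment* is a set of cells $\{\mathbf z+i\mathbf 1:0\le i<\mu\}\subseteq[2r]^d$. Fix one. For $0\le i<\mu$, call group $z_t+i$ of attribute $t$ *active*. If its label is $v$, give it the threshold $y_v=-\sum_lz_l-di$.

Let $\beta(S)=1$ if, for some active $v$, the multiset $S$ has $b+2$ elements that are respectively at least
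$$Z+v,\quad Z-v,\quad y_v,\ \dots,\ y_v.$$
Otherwise let $\beta(S)=0$. In every attribute, use the score $h(S)=\mathbb 1[S\ne\emptyset]+\beta(S)$. It is monotone. It is subadditive because its values on nonempty multisets lie in $\{1,2\}$.

Call an ordinary applicant *useful* to one of its groups if that group is active and the applicant meets its threshold. A main group labeled $v'$ can match the pattern of $v$ only if $Z+v'\ge Z+v$ and $Z-v'\ge Z-v$, which forces $v'=v$. So a main group has $\beta=1$ only if $b$ of its hires are useful to it.

An applicant in cell $\mathbf x$ is useful in attribute $t$ exactly when
$$0\le x_t-z_t<\mu\qquad\text{and}\qquad x_t-z_t\ge\frac1d\sum_l(x_l-z_l).$$
Numbers that are all at least their average are equal. Hence the applicants useful in all $d$ attributes are exactly those of the segment.

*The loss.* Assign a credit $\kappa(a)$ of $d$ to loners, $d-1$ to markers, $d/b$ to segment applicants, and $(d-1)/b$ to other ordinary applicants. A main group scores at most $1$, plus $1/b$ for each useful hire. Every cohort therefore satisfies
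$$w(M)\le2dr+\sum_{a\in M}\kappa(a).$$

Let $M^*$ consist of all loners, markers and segment applicants. It has exactly $K$ members and attains equality. Applicants outside $M^*$ have the smallest credit, and segment applicants have $1/b$ more. Thus
$$w(M^*)-w(M)\ge\frac1b\,\big|\{\text{segment applicants not in }M\}\big|.\tag{3}$$

Also $w(M^*)\le2dK$, because $h(S)\le2|S|$. If $L$ omits more than half of the $\mu b$ segment applicants, then by (3) its relative loss exceeds $\mu/(4dK)\ge1/(72d^2b)$. Choose
$$b=\min\{r,\lfloor1/(72d^2\epsilon)\rfloor\}\ge1.$$
Then an $\epsilon$-universal shortlist must contain at least half the applicants of every segment.

The starting points $(1,z_2,\dots,z_d)+i\mu\mathbf 1$, with $z_2,\dots,z_d\in[r]$ and $0\le i<b$, give $br^{d-1}$ disjoint segments. Each has $\mu b\ge r/2$ applicants. Therefore
$$|L|\ge br^d/4=\Omega_d\big(K^d\min\{K,1/\epsilon\}\big).$$

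*Submodular scores.* Take $b=1$, and let $h(S)$ equal $0,\ 2,\ 4,\ 5+\beta(S),\ 6$ when $|S|$ is $0,\ 1,\ 2,\ 3,$ or at least $4$, respectively. Adding an element to a multiset of those sizes gains an amount in $\{2\},\{2\},\{1,2\},\{0,1\},\{0\}$, respectively. Since $\beta$ is monotone, $h$ is monotone and submodular.

A main group now scores at most $2$, plus its number of hires, plus its number of useful hires. Hence $w(M)\le4dr+\sum_{a\in M}\kappa(a)$, where $\kappa=2d$ for loners and segment applicants, and $\kappa=2d-1$ for everyone else. Equality holds for $M^*$, and again $h(S)\le2|S|$. So (3) and the count that follows it still apply, giving $|L|\ge r^d/4$. ∎

### B.6 Proof of Theorem 5

**Upper bound.** Each heat has at least $2Q$ members and keeps at most $Q$. Stage $i$ therefore has at most $n2^{1-i}$ applicants. Each receives
$$1+O\Big(\frac{\sigma^2}{s\eta^2}(16/9)^i\big(i+\ln(Q/\delta)\big)\Big)$$
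interviews. Since $16/9<2$, summing over stages gives the stated cost.

Condition on the history before a stage $i$ that is not the last. Let $L^*$ be the list of Lemma 3 for $A_{i-1}$ under the true ranking. Call an applicant *relevant* if its heat meets $L^*$. In the last stage, call everyone remaining relevant. In both cases there are at most $4Q^2$ relevant applicants, and they are determined before the stage's interviews.

By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta_i$ all relevant applicants satisfy $|\hat u_i(a)-u(a)|\le\eta_i/2$. Assume that this holds at every stage, which has probability at least $1-\delta$.

Fix an objective and a real number $\zeta$. Put $\mathbf v=\hat{\mathbf u}_i-\zeta-\eta_i/2$. It induces the ranking used in stage $i$, and relevant applicants satisfy
$$u(a)-\zeta-\eta_i\le v(a)\le u(a)-\zeta.$$

In a stage before the last, Lemma 3 shows that $L^*$ contains a cohort $M$ that is optimal in $A_{i-1}$ for $\mathbf u-\zeta-\eta_i$. Apply Lemma 3 with utilities $\mathbf v$ to each heat that meets $M$. This produces a cohort $M'\subseteq A_i$ of relevant applicants with $w(\mathbf v,M')\ge w(\mathbf v,M)$. By monotonicity,
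$$\mathrm{OPT}_w(\mathbf u-\zeta,A_i)\ge\mathrm{OPT}_w(\mathbf u-\zeta-\eta_i,A_{i-1}).$$

In the last stage, Theorem 1 or 4 applied to $\mathbf v$ gives the same inequality for the output, with a factor $1-\epsilon$ on the right. Chain these inequalities and use $\sum_i\eta_i\le\eta$.

**Lower bound.** We adapt the counting argument of Kalyanakrishnan et al. [2012] to long shortlists. Put all applicants in one cell. For $S\subseteq A$ of size $K-1$ or $K$, let pool $S$ have utility $2\eta$ on $S$ and $0$ elsewhere. For nonempty $S$, consider the score
$$h(X)=\mathbb 1[X\ne\emptyset]+\mathbb 1[X\text{ has at least }|S|\text{ elements}\ge\eta].$$
The benchmark $\mathrm{OPT}_w(\mathbf u-\eta,A)$ is $2d$, while a cohort that misses a member of $S$ is worth at most $d$. As $\epsilon<1/2$, success requires $S\subseteq L$.

Let $T>0$ bound the expected total information gain on all these pools. Let $T(a)$ be the gain spent on $a$, and put $\tau=16T/n$. For $|S|=K-1$ and $a\notin S$, define the event
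$$F_{S,a}=\{S\subseteq L,\ a\notin L,\ T(a)\le\tau\}.$$

By Markov's inequality, with probability at least $1/2$ on pool $S$, we have $S\subseteq L$ and total gain at most $4T$. In that case at least $3n/4$ applicants are cut, and at most $n/4$ have $T(a)>\tau$. So at least $n/2$ of the events $F_{S,a}$ occur. The average of $\Pr_S[F_{S,a}]$ over $a\notin S$ is therefore at least $1/4$.

Let $R_+$ and $R_-$ be the likelihood ratios of the transcript, relative to pool $S$, when $u(a)$ is changed to $2\eta$ and to $-2\eta$. The Gaussian density gives $R_+R_-=\exp(-4\eta^2T(a)/\sigma^2)$. By Cauchy–Schwarz and $\mathbb E_S[R_-]\le1$,
$$\Pr\nolimits_S[F_{S,a}]^2\le\mathbb E_S[\mathbb 1_{F_{S,a}}R_+]\;\mathbb E_S[\mathbb 1_{F_{S,a}}/R_+]\le\Pr\nolimits_{S\cup\{a\}}[F_{S,a}]\,\exp(4\eta^2\tau/\sigma^2).$$

For $|S'|=K$, the events $F_{S'\setminus\{a\},a}$ with $a\in S'$ are disjoint, and each is a failure on pool $S'$. Their probabilities on that pool thus sum to at most $\delta$. Averaging over $S'$ and applying Jensen's inequality gives
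$$\delta\ge\frac K{16}\exp(-4\eta^2\tau/\sigma^2).$$
Substituting $\tau=16T/n$ proves the bound. ∎
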